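# Every Attainable Regret Guarantee for Linear Contextual Bandits Under Reward and Context Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Hsieh and Sharpnack asked for the optimal balance between an unknown attack budget and the horizon in linear contextual bandits, and for an algorithm that achieves it. The balance depends on the contexts, and existing answers concern worst-case or diverse ones. We answer the question for every context sequence, with rewards and contexts attacked simultaneously, up to factors polynomial in the dimension $d$ and in $\log T$. Let $f(C_r,C_c)$ be any desired regret bound in terms of the two budgets. We give a polynomial-time algorithm whose regret is $\tilde O(d^{5/2})f(C_r,C_c)$ on every sequence on which some algorithm can guarantee $f$, even an algorithm told all contexts in advance. There is no additive $\sqrt T$ term. A second version handles guarantees that also depend on the model parameter. Both results come from a static min-max index that characterizes the attainable guarantees. For general guarantees, a loss of order $d$ is unavoidable. As an application, we exhibit a reward attack and a context attack that are each tolerable alone but together force nearly linear regret.

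## 1 INTRODUCTION

In a stochastic linear contextual bandit, a player repeatedly sees $K$ feature vectors in $\mathbb R^d$, picks one, and receives a noisy reward that is linear in it. The model is used for recommendation and advertising, where both the feedback and the item descriptions can come from parties with a stake in the outcome.

Ding et al. (2022) studied two attacks on this model. A reward attack alters the feedback after seeing the pulled arm. A context attack alters the features before the player sees them. For an unknown budget $C$ and fixed $d$, they obtained regret $\tilde O((C+1)T^{3/4})$ under either attack. They asked for the optimal balance between $C$ and $T$, and for a matching algorithm.

For reward attacks on the worst context sequence, the answer is a cliff. An algorithm with unattacked regret $R\ge\tilde\Omega(d\sqrt T)$ can withstand a budget of about $R/d$, and a somewhat larger budget forces linear regret (He et al., 2022). On diverse random contexts there is no cliff, since Greedy has regret linear in $C$ (Bogunovic et al., 2021). The balance therefore depends on the context sequence, and on what the player promises at other budgets. A full answer must say which guarantees are possible on each sequence. It must also achieve them while the sequence is still being revealed.

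We give such an answer. Our contributions are the following.

1. **A characterization.** For a context sequence $\mathcal A$ and a desired guarantee $f(\theta,C_r,C_c)$, we define an index $\Gamma_{\mathcal A}(f)$ by a static optimization problem. If any algorithm guarantees $f$ on $\mathcal A$, then $\Gamma_{\mathcal A}(f)\le4$ (Theorem 1).
2. **A matching online algorithm.** BalanceBandit receives $f$ but knows neither the budgets nor the future contexts. Whenever the realized sequence has $\Gamma_{\mathcal A}(f)\le4$, its regret is $\tilde O(d^2)f(\theta/\kappa,C_r,C_c)$, where $\kappa=\tilde O(d)$. If $f$ does not depend on $\theta$, a polynomial-time version has regret $\tilde O(d^{5/2})f(C_r,C_c)$ (Theorem 2).
3. **The price of unknown contexts.** No online algorithm can attain all such guarantees within a factor $o(d)$ (Theorem 3).
4. **An explicit trade-off.** We evaluate the index on a two-armed problem and find that the damage from the two attacks is far from additive (Proposition 1).

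**Notations:** We write $\|x\|_U=\sqrt{x^\top Ux}$ and $[n]=\{1,\dots,n\}$. The standard basis is $e_1,\dots,e_d$. The symbol $\tilde O$ hides powers of $\log(dT/\delta)$ and no dependence on $K$. In a minimum, a term with denominator zero is omitted.

## 2 RELATED WORK

When the attacker moves before the arm is drawn, regret can be additive in an unknown budget. This line of work began with multi-armed bandits (Lykouris et al., 2018; Gupta et al., 2019) and was extended to linear contextual bandits by Wei et al. (2022). Liu et al. (2024) found the minimax rates for fixed action sets. Zhao and Tan (2026) study how the geometry of the action set affects best-of-both-worlds bounds.

The closest results concern an attacker who sees the arm. Bogunovic et al. (2021) proved the cliff for two arms and analyzed Greedy under context diversity. Zhao et al. (2021) gave a multi-level weighted algorithm. He et al. (2022) obtained the optimal known-budget rate $\tilde O(d\sqrt T+dC)$ with CW-OFUL, and located the worst-case cliff. Wang et al. (2024) determined the best exponents within two families of multi-armed bounds. Wang et al. (2022) characterized when a target arm of a fixed action set can be forced at sublinear cost. Recent work treats heavy tails (Tani and Futami, 2026) and adversarial rewards (Di and Gu, 2026). These results do not determine what is attainable on a given context sequence. Table 1 compares the contextual guarantees.

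Without attacks, attainable instance-dependent regret has been characterized asymptotically (Graves and Lai, 1997), and Wagenmaker and Foster (2023) develop a non-asymptotic theory. Lattimore (2015) found the Pareto frontier for multi-armed bandits. These works concern a fixed, known problem structure. To our knowledge, our theorem for arbitrary sequences revealed online is new even when both budgets are zero.

Several of our tools are borrowed. The regression weights extend those of He et al. (2022) by including the pulling probability. Comparing estimators across levels follows Lepski (1991). Trading regret against information is the principle behind the algorithms of Russo and Van Roy (2018) and Foster et al. (2021). The multiplicative potential comes from online load balancing (Aspnes et al., 1997). The polynomial-time version uses polytope confidence sets (Dani et al., 2008) and determinant doubling (Abbasi-Yadkori et al., 2011).

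**Table 1.** Contextual guarantees with unknown budgets, omitting factors polynomial in $d$ and $\log T$.

| Algorithm | Attack | Contexts | Regret |
|---|---|---|---|
| RobustBandit (Ding et al., 2022) | reward or context | arbitrary | $(C+1)T^{3/4}$ |
| Greedy (Bogunovic et al., 2021) | reward | $\lambda_0$-diverse | $(\sqrt T+C)/\lambda_0$ |
| CW-OFUL (He et al., 2022) | reward | arbitrary | $\sqrt T+\bar C$ if $C\le\bar C$, otherwise $T$ |
| **BalanceBandit (this work)** | both at once | arbitrary | any prescribed $f$ attainable on the realized sequence |

## 3 PROBLEM SETTING

Let $T\ge2$, and let the unknown parameter satisfy $\|\theta\|\le1$. Every round has two attack stages.

**Attack context.** The attacker displays features $x_{t,1},\dots,x_{t,K}$ of norm at most one. The true mean of arm $a$ is $x_{t,a}^\top\theta+\xi_{t,a}$, with a hidden shift $\xi_{t,a}\in[-2,2]$. Features and shifts may depend on $\theta$, the algorithm and the whole past. The player then chooses a distribution $p_t$ and draws $a_t\sim p_t$ with fresh randomness. Put $X_t=x_{t,a_t}$.

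**Attack rewards.** A conditionally 1-sub-Gaussian noise $\epsilon_t$ is drawn. The attacker sees $a_t$ and $\epsilon_t$ and chooses $\eta_t$. The player observes
$$\tilde Y_t=X_t^\top\theta+\xi_{t,a_t}+\epsilon_t+\eta_t .$$

The budgets spent are
$$C_r=\sum_t|\eta_t|,\qquad C_c=\sum_{t,a}|\xi_{t,a}|.$$
In Ding et al. (2022), true features $x^\circ_{t,a}$ in the unit ball produce the shifts $\xi_{t,a}=(x^\circ_{t,a}-x_{t,a})^\top\theta$, at cost $\sum_{t,a}\|x^\circ_{t,a}-x_{t,a}\|\ge C_c$. Our attacker is thus at least as strong as theirs. Remark 3 returns to this difference.

The regret $R(T)$ is the sum over rounds of the largest true mean minus the true mean of $a_t$. Define
$$\Delta_t(p,\theta)=\max_a x_{t,a}^\top\theta-\sum_ap_a\,x_{t,a}^\top\theta .$$
This function is convex and positively homogeneous in $\theta$. Identifying an arm with its point mass,
$$\Big|R(T)-\sum_t\Delta_t(a_t,\theta)\Big|\le C_c. \tag{1}$$
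We consider budgets in $[0,2T]$. Ding et al. have $C_r\le T$, and if $C_c>2T$ then every algorithm has $R(T)\le2C_c$.

**Definition 1.** A *target* is a function $f(\theta,r,c)\in[1+c,\infty]$ that is nondecreasing in $r$ and $c$. It is *attainable* on a displayed sequence $\mathcal A=(x_{t,a})$ if some algorithm, which may depend on $\mathcal A$ and $f$, satisfies
$$\mathbb E[R(T)]\le f(\theta,r,c)$$
under independent $N(0,1)$ noise, for all $\theta,r,c$ and all attackers that display $\mathcal A$ and keep $C_r\le r$ and $C_c\le c$.

No regularity in $\theta$ is required. Any monotone regret bound becomes a target after adding $1+c$.

## 4 ATTAINABLE REGRET UNDER A KNOWN CONTEXT SEQUENCE

We first bound what a player can do when $\mathcal A$ is known. Set
$$L=10\log(6T),\qquad J=\{0,1,2,4,\dots\}\cap[0,2T],\qquad m=|J|^2 .$$
A *level* is a pair $j=(r,c)\in J^2$. Levels are ordered coordinatewise.

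Suppose an arm is pulled with probability $p$, and the attacker wants its mean to appear shifted by $y$. It can rely on the noise to hide the difference, alter the reward when the arm is pulled, or alter the context beforehand. The cheapest of these options has normalized cost
$$\phi_{r,c}(p,y)=\min\Big\{p\,y^2,\ \frac{p|y|}{r},\ \frac{|y|}{c}\Big\}. \tag{2}$$

The index is built from three objects.

- A *schedule* $\mathbf p=(p_1,\dots,p_T)$ is a fixed sequence of distributions on arms.
- A *decoy* $\mu$ is a sequence of Borel functions $\mu_t:[K]\times[0,1]\to[-1/L,1/L]$. The value $\mu_t(a,p)$ is the mean that arm $a$ appears to have when pulled with probability $p$.
- A *hypothesis* is a pair $h=(\theta,j)$, where $\|\theta\|\le1/L$ and $j$ is a level.

The hypothesis $h$ is *hidden at round $t$* if
$$\sum_{s<t}\sum_a\phi_j\big(p_{s,a},\ \mu_s(a,p_{s,a})-x_{s,a}^\top\theta\big)\le\frac1L. \tag{3}$$
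Let $G(\mathbf p,\mu,h)$ be the sum of $\Delta_t(p_t,\theta)$ over the rounds at which $h$ is hidden. This is the regret incurred under $h$ before the schedule can rule $h$ out.

**Definition 2.** With $\pi$ ranging over finitely supported distributions on hypotheses,
$$\Gamma_{\mathcal A}(f)=\sup_{\mu,\pi}\ \inf_{\mathbf p}\ \mathbb E_{h\sim\pi}\left[\frac{G(\mathbf p,\mu,h)}{f(h)}\right].$$

The schedule is chosen with full knowledge of the contexts, the decoy and $\pi$. No learning takes place in this definition.

**Theorem 1.** *If $f$ is attainable on $\mathcal A$, then $\Gamma_{\mathcal A}(f)\le4$.*

The proof is in the supplementary material.

## 5 PROPOSED ALGORITHM - BalanceBandit

### 5.1 Contextual bandit under unknown attacks and unknown future contexts

We now turn the necessary condition of Theorem 1 into an online guarantee. The algorithm keeps a list of explanations of the data, each consisting of a parameter and a level. Every explanation accumulates regret relative to its own allowance $f$. Explanations that have used more of their allowance receive more weight, and a bonus rewards informative actions.

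**Estimators.** Put
$$\beta=d\log(1+T)+2\log(4m/\delta),\qquad\lambda=8m\beta L .$$
For each level $j=(r,c)$, define
$$U^j_t=I+\sum_{s<t}w_s^jX_sX_s^\top,\qquad \hat\theta_t^j=(U_t^j)^{-1}\sum_{s<t}w^j_sX_s\tilde Y_s,$$
where
$$\omega^j_{t,a}=\|x_{t,a}\|_{(U_t^j)^{-1}},\qquad w_t^j=\frac1{\max\{\lambda,\ r\,\omega^j_{t,a_t},\ c\,p_{t,a_t}\omega^j_{t,a_t}\}}.$$
The exploration bonus of a distribution $p$ is
$$b_t(p)=\sum_{j\in J^2}\sum_a\phi_j\big(p_a,\ \omega^j_{t,a}/\lambda\big).$$
A pair $(v,j)$ with $v\in\mathbb R^d$ is *$B$-plausible at round $t$* if
$$\|v-\hat\theta_s^{j'}\|_{U_s^{j'}}\le B\qquad\text{for all }s\le t\text{ and all }j'\ge j .$$
Taking $s=1$ gives $\|v\|\le B$. Set $\kappa=2B\lambda$. Then $(v/\kappa,j)$ is a hypothesis whenever $(v,j)$ is $B$-plausible.

**Explanations.** The list has $N$ slots, each filled at most once, by one of two rules.

*Net rule, for any target.* Partition the unit ball into at most $(5T)^d$ cells of diameter at most $1/T$. For each cell $Q$ and level $j$, insert at the start a pair $(v,j)$ with $v\in Q$ and
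$$f(v/\kappa,j)\le2\inf_{v'\in Q}f(v'/\kappa,j).$$
Use $B=10$ and $N=m(5T)^d$.

*Vertex rule, for targets independent of $\theta$.* Let
$$\bar U^j_t=\sum_{j'\ge j}U_t^{j'},\qquad\bar\theta_t^j=(\bar U_t^j)^{-1}\sum_{j'\ge j}U_t^{j'}\hat\theta_t^{j'} .$$
Level $j$ starts an epoch at $t=1$, and again whenever $\det\bar U_t^j$ exceeds twice its value at the start of the current epoch. At each start, insert the $2d$ pairs
$$\big(\bar\theta_t^j\pm9\sqrt{md}\,(\bar U_t^j)^{-1/2}e_i,\ j\big),\qquad i\in[d].$$
Since $\bar U^j_t\preceq(1+T)\bar U^j_1$, each level has at most $E=1+\lceil d\log_2(1+T)\rceil$ epochs. Use $B=35\sqrt{md}$ and $N=2dmE$.

---

**Algorithm 1: BalanceBandit**

**Input:** $T$, $\delta$, a target $f$, and a filling rule. Initialize $W_{1,i}=1$ for $i\in[N]$.

For $t=1,\dots,T$:

1. Observe the displayed features and apply the filling rule.
2. Call slot $i$ *active* if it holds a pair $(v_i,j_i)$ that is $B$-plausible at round $t$. For active slots set
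$$\ell_{t,i}(p)=\frac{\Delta_t(p,v_i/\kappa)}{15f(v_i/\kappa,j_i)},$$
and for all other slots set $\ell_{t,i}=0$.
3. With $q_{t,i}=W_{t,i}/\sum_kW_{t,k}$, choose
$$p_t\in\arg\min_p\Big\{\sum_iq_{t,i}\ell_{t,i}(p)-2L\,b_t(p)\Big\}.$$
4. Pull $a_t\sim p_t$, observe $\tilde Y_t$, and update the estimators.
5. Set $W_{t+1,i}=W_{t,i}\,(1+\ell_{t,i}(p_t))$.

---

The bonus is concave and piecewise linear, so Step 3 is a linear program with $O(mK)$ variables. With the vertex rule, the algorithm uses polynomially many real arithmetic operations in $d$, $K$ and $T$. The net rule takes time exponential in $d$.

### 5.2 Regret analysis

Let $j^*$ be the level obtained by rounding each of $C_r$ and $C_c$ down to an element of $J$. The first lemma says that the truth stays plausible and that the total bonus is small. Its proof is deferred.

**Lemma 1.** *With probability at least $1-3\delta/4$, the pair $(\theta,j^*)$ is $9$-plausible at every round, and $\sum_tb_t(p_t)\le1/(2L)$.*

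Next we need one decoy that agrees with all plausible explanations. One explanation may blame the rewards and another the contexts, so there need not be a least plausible level. This is why a decoy is allowed to depend on the pulling probability.

**Lemma 2.** *Let $\mathcal P$ be a finite set of pairs that are $B$-plausible at round $t$. There is a decoy function $\mu_t$ such that, for all $(v,j)\in\mathcal P$ and all distributions $p$,*
$$\sum_a\phi_j\big(p_a,\ \mu_t(a,p_a)-x_{t,a}^\top v/\kappa\big)\le b_t(p).$$

*Proof.* If $\mathcal P$ is empty, take $\mu_t=0$. Otherwise fix an arm $a$ and a probability $p_a$. By (2),
$$\phi_{r,c}(p_a,y)=p_a\min\Big\{y^2,\ \frac{|y|}{\max(r,cp_a)}\Big\},$$
so the level matters only through $\max(r,cp_a)$. Choose $(v_0,j_0)\in\mathcal P$ minimizing this quantity, breaking ties in a fixed order. Set $\mu_t(a,p_a)=x_{t,a}^\top v_0/\kappa$. This function is Borel and bounded by $1/L$.

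Take any $(v,j)\in\mathcal P$, and let $j'$ be the coordinatewise maximum of $j$ and $j_0$. The choice of $j_0$ gives $\phi_j(p_a,\cdot)=\phi_{j'}(p_a,\cdot)$. Both $v$ and $v_0$ are within $B$ of $\hat\theta_t^{j'}$ in the $U_t^{j'}$-norm. Hence
$$|x_{t,a}^\top(v_0-v)|/\kappa\le2B\,\omega_{t,a}^{j'}/\kappa=\omega^{j'}_{t,a}/\lambda .$$
The term of arm $a$ is therefore at most $\phi_{j'}(p_a,\omega_{t,a}^{j'}/\lambda)$, which is one of that arm's terms in $b_t(p)$. Summing over $a$ proves the claim. ∎

The central lemma shows that every explanation stays within its allowance, up to a factor $\kappa\log N$. If this failed, the algorithm's own run would supply a decoy and a prior with index above 4.

**Lemma 3.** *On any run with $\sum_tb_t(p_t)\le1/(2L)$ and $\Gamma_{\mathcal A}(f)\le4$, every filled slot $i$ satisfies*
$$\sum_{t:\ i\text{ active}}\Delta_t(p_t,v_i)\le15\,\kappa\log_2(8N)\,f(v_i/\kappa,j_i).$$

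*Proof.* Fix the run, so that everything below is deterministic. Put $\bar\ell_t=\sum_iq_{t,i}\ell_{t,i}(p_t)$. We claim that
$$\sum_{t\le T}\bar\ell_t\le2. \tag{4}$$
Suppose not, and let $n$ be the first round at which the partial sum exceeds 2.

*The prior.* Let $z_i=\max_{t\le n}q_{t,i}$. The total weight never decreases, so $q_{t+1,i}\le q_{t,i}+q_{t,i}\ell_{t,i}(p_t)$. Hence
$$\sum_iz_i\le1+\sum_{t<n}\bar\ell_t\le3 .$$
Let $\mathcal I$ be the nonempty set of slots that are active in some round up to $n$. For $i\in\mathcal I$, give the hypothesis $h_i=(v_i/\kappa,j_i)$ prior mass proportional to $z_i$.

*The decoy.* At each round $s$, apply Lemma 2 to those pairs $(v_i,j_i)$, $i\in\mathcal I$, that are $B$-plausible at $s$. This includes pairs inserted after round $s$. Call the resulting decoy $\mu$.

*The comparison.* Since $\Gamma_{\mathcal A}(f)<5$, some schedule $\mathbf p'$ satisfies
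$$\sum_{i\in\mathcal I}z_i\,\frac{G(\mathbf p',\mu,h_i)}{f(h_i)}\le15. \tag{5}$$
Let $\tau$ be the first $t\le n$ with $\sum_{s\le t}b_s(p'_s)>1/L$, and let $\tau=n$ if there is none.

Suppose slot $i$ is active at a round $t\le\tau$. Its pair is then plausible at every $s<t$. By Lemma 2, the left side of (3) for $h_i$ under $\mathbf p'$ is at most $\sum_{s<t}b_s(p_s')\le1/L$. So $h_i$ is hidden at $t$, and round $t$ is counted in $G(\mathbf p',\mu,h_i)$. As $q_{t,i}\le z_i$, inequality (5) gives
$$\sum_{t\le\tau}\sum_iq_{t,i}\ell_{t,i}(p'_t)\le1 .$$
Compare $p_t$ with $p_t'$ in Step 3 and sum over $t\le\tau$:
$$\sum_{t\le\tau}\bar\ell_t+2L\sum_{t\le\tau}b_t(p_t')\ \le\ 1+2L\sum_{t\le\tau}b_t(p_t)\ \le\ 2 .$$
Both terms on the left are nonnegative. By the definition of $\tau$, one of them exceeds 2. This contradiction proves (4).

By (4), the final total weight is $N\prod_t(1+\bar\ell_t)\le e^2N\le8N$. Every loss lies in $[0,1]$, where $1+y\ge2^y$. Thus $\sum_t\ell_{t,i}(p_t)\le\log_2(8N)$ for each $i$. Homogeneity of $\Delta_t$ finishes the proof. ∎

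Lemmas 1 and 3 yield the main theorem. The remaining step, from the listed explanations to the true parameter, is in the supplementary material.

**Theorem 2.** *Fix any target $f$, parameter $\theta$ and attacker. With probability at least $1-\delta$, the following holds whenever the realized sequence $\mathcal A$ satisfies $\Gamma_{\mathcal A}(f)\le4$.*

*(a) With the net rule, $\kappa=\tilde O(d)$ and*
$$R(T)\le\tilde O(d^2)\,f(\theta/\kappa,C_r,C_c).$$

*(b) If $f$ does not depend on $\theta$, then with the vertex rule*
$$R(T)\le\tilde O(d^{5/2})\,f(C_r,C_c).$$

**Corollary 1.** *The bounds of Theorem 2 hold whenever $f$ is attainable on the realized sequence. Moreover, for every $\mathcal A$ and $f$,*
$$f\text{ is attainable}\ \Longrightarrow\ \Gamma_{\mathcal A}(f)\le4\ \Longrightarrow\ \tilde O(d^2)f(\theta/\kappa,r,c)\text{ is attainable}.$$

*Proof.* Combine Theorems 1 and 2. For the bound in expectation, take $\delta=1/T$ and use $R(T)\le2T+C_c$. ∎

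**Remark 1.** For fixed $d$ and targets independent of $\theta$, Corollary 1 determines the attainable balance between the budgets and $T$ up to logarithms, on every sequence. For example, take $f=M(\sqrt T+r+c)$ with $M\ge1$. Then $\Gamma_{\mathcal A}(f)\le4$ is a necessary and sufficient replacement for the diversity assumption, up to these factors. For other targets, replacing $\theta$ by $\theta/\kappa$ costs a further $\mathrm{poly}(d,\log T)$ factor whenever $f$ scales polynomially along rays, as inverse-gap bounds do.

**Remark 2.** The player must choose a target, because the cliff shows that attainable targets can be incompatible. The scale of the target can be learned, however. Restart with a doubled target whenever the observable sum in (4) exceeds 2. There are $O(\log T)$ runs, since the losses shrink in proportion to the multiplier. In each run the sum is at most 3, so the conclusion of Lemma 3 holds with $21N$ in place of $8N$. Suppose $Mf$, for an unknown $M\ge1$, is attainable on every suffix of $\mathcal A$, padded with zero features. Then the multiplier never exceeds $2M$, and the bounds of Theorem 2 hold with $Mf$ in place of $f$.

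**Remark 3.** One can also charge the displacement cost $C'$ of Ding et al., provided true features may leave the unit ball. A shift $\xi$ then costs $|\xi|/\|\theta\|$. An attainable guarantee $f_0(r,c')\ge1+c'$ in that model gives the attainable target $f_0(r,c/\|\theta\|)$, taken to be infinite at $\theta=0$. Since $C_c\le\|\theta\|C'$, Theorem 2(a) gives regret $\tilde O(d^2)f_0(C_r,\kappa C')$.

A polynomial loss in $d$ cannot be removed from Corollary 1.

**Theorem 3.** *Let $d\ge3$ and $0<M<(d-1)/8$. For all sufficiently large $T$, there are a target $f$ and $d-1$ sequences with the following properties. The target is attainable on each sequence. For every $\kappa\ge1$, no single online algorithm has expected regret at most $Mf(\theta/\kappa,r,c)$ on all of them.*

## 6 AN EXPLICIT TRADE-OFF

Evaluating the index gives both upper and lower bounds without further probabilistic analysis. Take $d=1$, with two arms whose displayed features are always $1$ and $\rho\in(0,1/2]$. For $R\ge\sqrt T$, define
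$$f_R(r,c)=R+c+\mathbf 1\{r>R\}\,\frac{r+c}{\rho}.$$

**Proposition 1.**

*(a) We have $\Gamma_{\mathcal A}(f_R)=O(\log T)$. Hence BalanceBandit, run with a suitable $O(\log T)$ multiple of $f_R$, has regret $\tilde O(f_R(C_r,C_c))$.*

*(b) Every attainable target $f(r,c)$ with $f(0,0)\le R$ satisfies*
$$f(r,c)\ge\frac1{160L}\min\Big\{T,\ \frac{\max(r,c)}\rho\Big\}$$
*for all $r,c\in J$ with $r\ge80LR$.*

Once the reward budget passes the unattacked regret by a logarithmic factor, each unit of context budget therefore becomes about $1/\rho$ times as harmful.

For instance, take $\rho=T^{-1/4}$ and unattacked regret $\tilde O(\sqrt T)$. One algorithm has regret $\tilde O(T^{3/4})$ under any reward attack of budget $\tilde O(\sqrt T)$, and also under any context attack of budget $T^{3/4}$. The two budgets together force regret $\tilde\Omega(T)$ on every algorithm with that unattacked regret. The context attack corrupts the arm that the player exploits, while the reward attack corrupts its rare exploratory pulls.

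## 7 CONCLUSION and FUTURE WORK

We characterized the regret guarantees attainable under simultaneous reward and context attacks of unknown budgets, on every context sequence. One online algorithm attains any of them, up to factors polynomial in $d$ and $\log T$ and a rescaling of the parameter in the target.

**Future Work:** For general targets, the optimal loss lies between $\Omega(d)$ and $\tilde O(d^2)$, and we do not know its order. On worst-case sequences, specialized methods such as CW-OFUL have better dependence on $d$ than our general algorithm. It is also open which parameter-dependent targets admit polynomial running time, and how the index changes when true features must stay in the unit ball.

## 8 SUPPLEMENTARY MATERIAL

We use two standard facts.

**Fact A.** Let $Z_t\in[0,b]$ be adapted, with conditional means $\bar Z_t$. Each of the inequalities
$$\sum_tZ_t\le2\sum_t\bar Z_t+bu,\qquad\sum_t\bar Z_t\le2\sum_tZ_t+2bu$$
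holds with probability at least $1-e^{-u}$. Indeed, $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. So $\exp(\sum_t(Z_t-2\bar Z_t)/b)$ and $\exp(\sum_t(\bar Z_t/2-Z_t)/b)$ are supermartingales, and Markov's inequality applies.

**Fact B** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $y_t$ be predictable vectors, let $\varepsilon_t$ be conditionally $\sigma$-sub-Gaussian, and put $U_t=I+\sum_{s<t}y_sy_s^\top$. With probability at least $1-e^{-u}$, for all $t$,
$$\Big\|\sum_{s<t}y_s\varepsilon_s\Big\|_{U_t^{-1}}^2\le\sigma^2(\log\det U_t+2u).$$

### 8.1 Proof of Theorem 1

Take an algorithm that attains $f$. Let $p_t$ be its conditional action distribution given the past arms and observations. Fix a decoy $\mu$, and let $\mathbb Q$ be the law of the interaction in which
$$\tilde Y_t=\mu_t(a_t,p_{t,a_t})+g_t,$$
with independent $g_t\sim N(0,1)$. Under $\mathbb Q$, the sequence $\mathbf p=(p_t)$ is a random schedule. We show that, for every hypothesis $h$,
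$$\mathbb E_{\mathbb Q}[G(\mathbf p,\mu,h)]\le4f(h). \tag{6}$$
Since $\mathbb Q$ does not depend on $h$, dividing by $f(h)$ and averaging over any prior proves the theorem.

Fix $h=(\theta,r,c)$ with $f(h)<\infty$. Let $\tau$ be the last round at which $h$ is hidden. The event $\{t<\tau\}$ depends only on $p_1,\dots,p_t$, so it is determined before round $t$. Also, $G$ is a function of the history of the rounds before $\tau$.

**The attack.** Let the true parameter be $\theta$. For $t<\tau$, put
$$y_{t,a}=\mu_t(a,p_{t,a})-x_{t,a}^\top\theta,\qquad\text{so that }|y_{t,a}|\le2/L .$$
Treat each arm according to the first term that attains the minimum in (2):

1. For the first term, do nothing.
2. For the second, add $y_{t,a}$ to the reward if the arm is pulled, unless this would exceed the budget $r$.
3. For the third, set $\xi_{t,a}=y_{t,a}$.

Do not attack from round $\tau$ on. Then $C_r\le r$, and $C_c\le c/L$ by (3). Let $\mathbb P$ be the resulting law. By attainability and (1),
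$$\mathbb E_{\mathbb P}[G]\le f(h)+c/L. \tag{7}$$

**The change of measure.** For $t<\tau$, let $\zeta_t=y_{t,a_t}$ if the pulled arm is of the first type, and let $Z_t=|y_{t,a_t}|$ if it is of the second type. In all other cases these variables are zero. By (3), the conditional means of $\zeta_t^2$ sum to at most $1/L$, and those of $Z_t$ sum to at most $r/L$.

Put $u=\log(6T)=L/10\ge2$. Each of the following has $\mathbb Q$-probability at least $1-e^{-u}$.

- $\sum_tZ_t\le r$. For $r=0$ this is automatic. For $r\ge1$, Fact A gives the bound $2r/L+2u/L\le r$.
- $\sum_t\zeta_t^2\le2/L+4u/L^2=0.24/u$, by Fact A.
- $\sum_t\zeta_tg_t\le u\sum_t\zeta_t^2+1/2$. This follows from Markov's inequality, because $\exp(2u\sum_t\zeta_tg_t-2u^2\sum_t\zeta_t^2)$ has mean one.

Their intersection is determined by the history before $\tau$, and has $\mathbb Q$-probability at least $1-1/(2T)$. On it, no reward corruption is skipped, so the log-likelihood ratio of that history is
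$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_t\Big(\zeta_tg_t+\frac{\zeta_t^2}2\Big)\le\frac12+\Big(u+\frac12\Big)\frac{0.24}{u}\le1 .$$
Using $0\le G\le2T$, inequality (7), $L\ge20$ and $f(h)\ge1+c$, we obtain
$$\mathbb E_{\mathbb Q}[G]\le e\,\mathbb E_{\mathbb P}[G]+1\le(1.05e+1)f(h)\le4f(h).$$
This is (6). ∎

### 8.2 Proof of Lemma 1

Fix a level $j=(r,c)$ and drop it from the notation. Write $\omega_t=\omega_{t,a_t}\le1$ and $u=\log(4m/\delta)$. Since $w_t\le1/\lambda\le1$, we have $\log\det U_t\le d\log(1+T)$ for $t\le T+1$. We use three events per level, each failing with probability at most $e^{-u}$. The total failure probability is therefore at most $3\delta/4$.

**Plausibility.** Since $U_s\preceq U_t$ for $s\le t$,
$$\|\hat\theta_t-\theta\|_{U_t}\le1+\Big\|\sum_{s<t}w_sX_s\epsilon_s\Big\|_{U_t^{-1}}+\sum_sw_s\omega_s|\eta_s|+\sum_sw_s\omega_s|\xi_{s,a_s}| .$$
Apply Fact B with $y_s=\sqrt{w_s}X_s$, $\varepsilon_s=\sqrt{w_s}\epsilon_s$ and $\sigma^2=1/\lambda$. It bounds the noise term by $\sqrt{\beta/\lambda}\le1$.

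Next, $w_s\omega_s\le1/\max(1,r)$. So the reward term is at most $C_r/\max(1,r)$.

The summands of the context term lie in $[0,2/\lambda]$. Whichever arm is pulled, $p_{s,a_s}w_s\omega_s\le1/\max(1,c)$. The conditional mean of the $s$-th summand is therefore at most $\sum_a|\xi_{s,a}|/\max(1,c)$. By Fact A and $2u\le\lambda$, the context term is at most $2C_c/\max(1,c)+1$.

If $j\ge j^*$, then $C_r\le2\max(1,r)$ and $C_c\le2\max(1,c)$. The four terms then total at most $1+1+2+5=9$.

**Total bonus.** We have $w_t\omega_t^2\in[0,1]$, and so
$$\sum_tw_t\omega_t^2\le2\sum_t\log(1+w_t\omega_t^2)=2\log\det U_{T+1}\le2d\log(1+T).$$
The conditional mean of $w_t\omega_t^2$ is exactly $\lambda\sum_a\phi_j(p_{t,a},\omega_{t,a}/\lambda)$. By Fact A, these means sum to at most $4d\log(1+T)+2u\le4\beta$. Summing over the levels gives
$$\sum_tb_t(p_t)\le\frac{4m\beta}\lambda=\frac1{2L}.$$
∎

### 8.3 Proof of Theorem 2

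By (1) and Fact A, with probability at least $1-\delta/4$,
$$R(T)\le2\sum_t\Delta_t(p_t,\theta)+2\log(4/\delta)+C_c .$$
We work on this event and on the event of Lemma 1, so that Lemma 3 applies. Since every target is at least $1+c$, it suffices to bound $\sum_t\Delta_t(p_t,\theta)$. Note that $\lambda=\tilde O(d)$.

**Net rule.** Let $(v,j^*)$ be the pair inserted for the cell containing $\theta$. For all $t$ and $j$,
$$\|v-\theta\|_{U_t^j}\le\sqrt{1+T}/T\le1 .$$
The pair is thus $10$-plausible, and its slot is active in every round. Moreover, $\Delta_t(p,\theta)\le\Delta_t(p,v)+2/T$ and $f(v/\kappa,j^*)\le2f(\theta/\kappa,C_r,C_c)$. Lemma 3 gives
$$\sum_t\Delta_t(p_t,\theta)\le30\kappa\log_2(8N)\,f(\theta/\kappa,C_r,C_c)+2 .$$
Here $\kappa=20\lambda=\tilde O(d)$ and $\log N=\tilde O(d)$, which proves (a).

**Vertex rule.** Consider an epoch of level $j^*$ starting at round $t_0$. Write $\bar U=\bar U_{t_0}^{j^*}$ and $\bar\theta=\bar\theta^{j^*}_{t_0}$. The point $\bar\theta$ minimizes the quadratic
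$$v\mapsto\sum_{j\ge j^*}\|v-\hat\theta^j_{t_0}\|^2_{U^j_{t_0}},$$
whose value at $\theta$ is at most $81m$. Completing the square gives $\|\theta-\bar\theta\|_{\bar U}\le9\sqrt m$. Since $\|y\|_1\le\sqrt d\,\|y\|_2$, the parameter $\theta$ lies in the convex hull of the $2d$ vertices inserted at $t_0$.

For $t$ in this epoch, $\bar U_t^{j^*}\succeq\bar U$ and $\det\bar U_t^{j^*}\le2\det\bar U$. These imply $\bar U_t^{j^*}\preceq2\bar U$. So, for each vertex $v$, each $s\le t$ and each $j\ge j^*$,
$$\|v-\hat\theta^j_s\|_{U_s^j}\le9+\sqrt2\,\|v-\theta\|_{\bar U}\le9+18\sqrt{2md}\le B .$$
All $2d$ slots are therefore active throughout the epoch. The sum of $\Delta_t(p_t,\cdot)$ over the epoch is convex, so its value at $\theta$ is at most its largest value at a vertex. Applying Lemma 3 in each epoch gives
$$\sum_t\Delta_t(p_t,\theta)\le15E\kappa\log_2(8N)\,f(C_r,C_c).$$
Here $E=\tilde O(d)$, $\kappa=\tilde O(d^{3/2})$ and $\log N=\tilde O(1)$, which proves (b). ∎

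### 8.4 Proof of Theorem 3

Let $n=\lceil\sqrt T\rceil$ and $\gamma=\sqrt{2n\log T}$. For $k\in[d-1]$, the sequence $\mathcal A^k$ offers $-e_1,\dots,-e_{d-1}$ in the first $n$ rounds. Afterwards it offers $(e_k-e_d)/2$ and $d-2$ copies of $0$. For $s\in(0,1]$ and $i<d$, set
$$f(se_d,0,0)=1,\qquad f(se_i,r,0)=n+1+T(r+2\gamma)/n,$$
and let $f=\infty$ elsewhere. Replacing $\theta$ by $\theta/\kappa$ does not change $f$.

**Attainability.** On $\mathcal A^k$, pull $-e_k$ for $n$ rounds. If the observed total is below $-\gamma$, pull the nonzero arm from then on. Otherwise pull $0$. Each one-sided deviation of the total noise beyond $\gamma$ has probability at most $1/T$.

- Under $se_d$ with no attack, the expected regret is at most 1.
- Under $se_i$ with $i\notin\{k,d\}$, the regret is zero.
- Under $se_k$, the first phase costs at most $n$. If $sn>r+2\gamma$, the test errs with probability at most $1/T$. Otherwise the second phase costs at most $sT\le T(r+2\gamma)/n$.

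**Online algorithms.** Suppose one algorithm guarantees $Mf$ on all the sequences, and run it on $\theta=e_d$ without attack. The first phase is common to all sequences, so some arm $-e_k$ is pulled at most $n/(d-1)$ times in expectation. On $\mathcal A^k$, the nonzero arm of the second phase is pulled at most $2M$ times in expectation. With probability at least $1/2$, these two arms are therefore pulled at most
$$r=2n/(d-1)+4M$$
times in total.

Now let $\theta=e_k$. An attacker can imitate $e_d$ by paying 1 for each pull of these two arms, until the budget $r$ runs out. With probability at least $1/2$, the regret is then at least $(T-n-r)/2$. Hence
$$M\big(n+1+T(r+2\gamma)/n\big)\ge(T-n-r)/4 .$$
After division by $T$, the left side tends to $2M/(d-1)<1/4$ and the right side tends to $1/4$. This is a contradiction for large $T$. ∎

### 8.5 Proof of Proposition 1

In this proof, $p_t$ denotes the probability of the arm with feature $1$.

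**(a)** Fix a decoy and a prior. We build the schedule round by round. Among the hypotheses in the support that are hidden at $t$, let $u_t$ be the largest value of $|\theta|/f_R$ with $\theta>0$, and let $v_t$ be the largest with $\theta<0$. An empty maximum is zero. Set
$$p_t=\frac{u_t}{u_t+v_t},\qquad g_t=\frac{u_tv_t}{u_t+v_t},$$
taking both to be zero if $u_t=v_t=0$. Every hidden hypothesis has $\Delta_t/f_R\le g_t$, so it suffices to prove $\sum_tg_t=O(\log T)$.

The sequences $u_t$ and $v_t$ are nonincreasing and at most 1. Rounds with $\min(u_t,v_t)<1/T$ contribute at most 1 in total. The other rounds split into $O(\log T)$ intervals, on each of which $u_t$ and $v_t$ vary by a factor of at most 2.

Take one such interval, of length $n+1$, and let $p$ and $g$ be the values at its last round. Throughout the interval, $p_t\ge p/2$ and $g_t\le2g$. Let $(\theta_\pm,r_\pm,c_\pm)$ be the two maximizers at the last round, with target values $f_\pm$. Put $\gamma=\theta_+-\theta_-$, $r=\max(r_+,r_-)$ and $c=\max(c_+,c_-)$. Then
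$$g\le p\gamma/f_-,\qquad g\le\gamma/f_+,\qquad f_\pm\ge\max\{R,r_\pm,c_\pm\}. \tag{8}$$

On an arm with feature $x$, the decoy differs by at least $x\gamma/2$ from the mean under one of these two hypotheses. Both are hidden at the last round, so their sums in (3) total at most $2/L\le1$. Apply this over the first $n$ rounds of the interval, once to the arm with feature $1$ and once to the more likely arm of each round. This gives
$$n\,\phi_{r,c}(p,\gamma)\le8,\qquad n\,\phi_{r,c}(1,\rho\gamma)\le8. \tag{9}$$

If $r\le f_-$, then (8) gives $Tg^2\le p\gamma^2$, $rg\le p\gamma$ and $cg\le\gamma$. So $\phi_{r,c}(p,\gamma)\ge\min\{Tg^2,g\}$.

If $r>f_-$, then $r=r_+>\max(R,c_-)$. The definition of $f_R$ gives $f_+\ge\max\{\sqrt T,r,c\}/\rho$. So (8) gives $\phi_{r,c}(1,\rho\gamma)\ge\min\{Tg^2,g\}$.

In both cases, (9) and $n\le T$ imply $ng\le8$. The interval contributes at most $2(n+1)g\le18$. Hence $\Gamma_{\mathcal A}(f_R)=O(\log T)$, and Theorem 2 gives the regret bound.

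**(b)** Put
$$s=\frac1{4L}\min\Big\{1,\ \frac{\max(r,c)}{\rho T}\Big\}.$$
Let the decoy show mean $-sx$ on the arm with feature $x$. Use the uniform prior on $h_-=(-s,0,0)$ and $h_+=(s,r,c)$. By Theorem 1, some schedule has $G(\mathbf p,\mu,h_\pm)\le10f(h_\pm)$ for both signs.

The hypothesis $h_-$ agrees with the decoy and is always hidden. Thus $s(1-\rho)\sum_tp_t\le10R$, and so $s\sum_tp_t\le20R$. For $h_+$, the left side of (3) is then at most
$$\frac{2s\sum_tp_t}{r}+\frac{2s\rho T}{\max(r,c)}\le\frac{40R}r+\frac1{2L}\le\frac1L .$$
So $h_+$ is always hidden too. The two values of $G$ therefore sum to $s(1-\rho)T\ge sT/2$, while their sum is at most $20f(r,c)$. This gives $f(r,c)\ge sT/40$, as claimed. ∎
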